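# Virtual control regularization of semilinear elliptic optimal control problems with non-unique multipliers: a sharp bound for the set of stationary points

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K20, 49K40, 49M29.

*Key words and phrases.* State constraints, virtual control, non-unique Lagrange multipliers, second order conditions, unique continuation, symmetry breaking.

**Abstract.** The virtual control regularization of a semilinear elliptic problem with a box constrained distributed control and a Lipschitz continuous state bound is considered in dimensions two and three. A linearized Slater condition and a strong second order sufficient condition for one multiplier are assumed, but the dual variables need not be unique. All multipliers are shown to give the same second variation in critical directions. It follows that, for small parameters, two regularized stationary points in a fixed neighbourhood of the solution differ by at most a constant times the square of the regularization error bound. In an example, this order is attained by a continuum of global solutions for all small parameters.

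## 1 Introduction

We consider the optimal control problem

$$\left.\begin{gathered}\min\ \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\ Ay+d(x,y)=u\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\ u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega\end{gathered}\right\}\tag{P}$$

on a domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, with data as in Assumption 1.1. The virtual control concept of Krumbiegel and Rösch [15] adds a control $v$ with cost $\frac{\psi(\varepsilon)}2\|v\|^2$. It enters the state equation with weight $\phi(\varepsilon)$ and the state constraint with weight $\xi(\varepsilon)$. Writing $v$ for $\sqrt{\psi(\varepsilon)}\,v$, one obtains

$$\left.\begin{gathered}\min\ f_\varepsilon(u,v):=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2+\tfrac12\|v\|^2\\ Ay+d(x,y)=u+\beta v\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\ u_a\le u\le u_b,\qquad y+\alpha v\ge y_c\ \text{ a.e. in }\Omega,\end{gathered}\right\}\tag{P$_\varepsilon$}$$

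where $\alpha=\xi/\sqrt\psi>0$ and $\beta=\phi/\sqrt\psi\ge0$. The case $\beta=0$ is the Moreau-Yosida regularization, see [14]. We measure the parameters by

$$t:=\alpha^{2/(n+1)}+\beta^2 .$$

Krumbiegel, Neitzel, and Rösch [13] proved that (P$_\varepsilon$) inherits a second order sufficient condition from a local solution $\bar u$ of (P). They deduced that the regularized solution is the only stationary point in a ball whose radius depends on $\varepsilon$. Their proof requires the dual variables of (P) to be unique, and this hypothesis reappears in [11, Section 6]. A sufficient condition for it is given in [6], but it can fail when control and state constraints are active in the same region.

We ask how far the regularized solution is determined without this hypothesis. Under a linearized Slater condition and a strong second order condition for one multiplier, we show that for small $t$ any two stationary points in a fixed neighbourhood of $\bar u$ satisfy

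$$\|u_i-\bar u\|\le c\,t^{1/2},\qquad \|u_1-u_2\|\le c\,t \tag{1.1}$$

(Theorems 3.5 and 4.1). The second estimate is sharp in the class of Assumption 1.1. We construct a problem that satisfies all hypotheses of [13] except uniqueness of the dual variables and has a unique global solution. For all small $\alpha>0$ and $\beta\ge0$, its regularization has a continuum of global solutions with diameter of order $t$ (Theorem 4.5). Hence no choice of parameter functions with $t\to0$ makes the hypothesis superfluous.

The second estimate in (1.1) is false for general nonlinear programs (Remark 4.3). It holds for (P) because all multipliers give the same second derivative of the Lagrangian in critical directions (Theorem 2.3).

Two further results improve on [13]. The error bound there is $c(\alpha+\beta)^{1/(n+1)}$ for suitable local solutions, whereas (1.1) gives $c(\alpha^{1/(n+1)}+\beta)$ for all nearby stationary points. Moreover, if every multiplier satisfies the strong second order condition, as is the case under the hypotheses of [13], the radius of uniqueness is independent of $\varepsilon$ (Theorem 4.2).

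The hypothesis of Theorem 4.2 is the analogue of Kojima's condition in nonlinear programming [12]. In finite dimensions, independence of the second variation from the multiplier is known under additional constraint qualifications, for instance of constant rank type, see [1]. Unique continuation has been applied to adjoint states in order to obtain normal optimality systems, see Bonnans and Casas [2] and Vexler [18]. Estimating the regularization error through the maximal constraint violation follows [13] and [9], and the latter obtains better rates for smoother data. Our arguments with normalized differences are of the type used in [16] and [4].

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\langle\mu,z\rangle=\int_{\bar\Omega}z\,d\mu$. Constants $c$ are independent of $\alpha$ and $\beta$, and $t\le1$ throughout.

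**Assumption 1.1**

- *$\Omega$ is a bounded convex domain with $C^{1,1}$-boundary $\Gamma$. Further, $y_d\in L^2(\Omega)$, $y_c\in C^{0,1}(\bar\Omega)$, $\nu>0$, and $u_a\le u_b$ are real numbers.*
- *$Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with $a_{ij}\in C^{0,1}(\bar\Omega)$.*
- *$d$ is measurable in $x$ and $C^2$ in $y$. The functions $d,d_y,d_{yy}$ are bounded at $y=0$, and $d_{yy}$ is locally Lipschitz in $y$, uniformly in $x$.*
- *$d_y\ge0$, and $d_y(x,\cdot)>0$ for all $x$ in a set of positive measure.*

## 2 Analysis of problem (P)

### 2.1 The state and adjoint equations

The space $W=\{z\in H^2(\Omega):\partial_{n_A}z=0\}$ is compactly embedded in $C(\bar\Omega)$. We use the following standard facts, see [3], [8], and [13, Section 2.1]. The state equation defines a map $G:L^2(\Omega)\to W$. As a map into $C(\bar\Omega)$, it is of class $C^2$ and takes weakly convergent sequences to convergent ones. For $y\in C(\bar\Omega)$, the operator $L_y=A+d_y(\cdot,y)$ is an isomorphism from $W$ onto $L^2(\Omega)$ with order preserving inverse, and $G'(u)=L_{G(u)}^{-1}$.

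For a finite measure $\mu\ge0$ on $\bar\Omega$, define $q=q(y,\mu)\in L^2(\Omega)$ by

$$(q,L_yz)=(y_d-y,z)+\langle\mu,z\rangle\qquad\forall z\in W. \tag{2.1}$$

This is the negative of the adjoint state of [13]. The part of $q$ generated by $\mu$ is nonnegative, and the remaining part is bounded. Hence, locally uniformly in $y\in C(\bar\Omega)$,

$$q\ge-c,\qquad \|q\|\le c\,(1+\mu(\bar\Omega)). \tag{2.2}$$

If $y_k\to y$ uniformly and $\mu_k\to\mu$ weakly-$*$, then $q(y_k,\mu_k)\to q(y,\mu)$ in $L^2(\Omega)$, because $L_y^{-1}:L^2(\Omega)\to C(\bar\Omega)$ is compact and depends continuously on $y$. We abbreviate

$$R(y,\tilde y)=d(\cdot,\tilde y)-d(\cdot,y)-d_y(\cdot,y)(\tilde y-y).$$

### 2.2 First order necessary optimality conditions

Let $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$, and let $f(u)=f_\varepsilon(u,0)$ be the reduced cost of (P). The next assumption is in force from now on.

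**Assumption 2.1** *The control $\bar u$, with state $\bar y$, is a local solution of* (P) *in the sense of $L^2(\Omega)$. There are $\hat u\in U_{ad}$ and $\gamma>0$ with $\bar y+G'(\bar u)(\hat u-\bar u)\ge y_c+\gamma$ in $\bar\Omega$.*

Put $K=\{\bar y=y_c\}$, $q_\mu=q(\bar y,\mu)$, and $\lambda_\mu=q_\mu-\nu\bar u$. The set $\Lambda$ of Lagrange multipliers consists of the measures $\mu\ge0$ supported in $K$ with

$$\lambda_\mu\,(u-\bar u)\le0\quad\text{a.e.}\qquad\forall u\in U_{ad}.$$

It is convex, and it is nonempty by [13, Theorem 2.7].

Let $\mu\in\Lambda$, $u\in U_{ad}$, $v\in L^2(\Omega)$, and $y=G(u+\beta v)$. Since $L_{\bar y}(y-\bar y)=u-\bar u+\beta v-R(\bar y,y)$, testing (2.1) with $y-\bar y$ gives

$$\begin{aligned}f_\varepsilon(u,v)-f(\bar u)={}&\tfrac\nu2\|u-\bar u\|^2+\tfrac12\|y-\bar y\|^2+(q_\mu,R(\bar y,y))\\&+(|\lambda_\mu|,|u-\bar u|)+\langle\mu,y-\bar y\rangle+\tfrac12\|v\|^2-\beta(q_\mu,v).\end{aligned}\tag{2.3}$$

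### 2.3 Second order conditions

With $z_h=G'(\bar u)h$, the second derivative of the Lagrangian at $(\bar u,\mu)$ is

$$Q_\mu(h)=\nu\|h\|^2+\int_\Omega\big(1+q_\mu\,d_{yy}(x,\bar y)\big)z_h^2\,dx .$$

We introduce the subspaces

$$N_\mu=\{h\in L^2(\Omega):\ \lambda_\mu h=0\text{ a.e.},\ z_h=0\text{ on }\operatorname{supp}\mu\},\qquad N=\bigcap_{\mu\in\Lambda}N_\mu .$$

The usual critical cone consists of the directions $h$ tangent to $U_{ad}$ at $\bar u$ with $z_h\ge0$ on $K$ and $f'(\bar u)h=0$. It is contained in $N$, since $f'(\bar u)h=\langle\mu,z_h\rangle+(-\lambda_\mu,h)$ and both integrands are nonnegative for such $h$.

We need the following known form of unique continuation.

**Proposition 2.2** *Let $U\subset\Omega$ be open and connected, $a_0\in L^\infty(U)$, and let $w\in H^1_{loc}(U)$ be a weak solution of $A^*w+a_0w=0$. If $w$ vanishes on a set of positive measure, then $w=0$ in $U$.*

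Indeed, $w$ has a zero of infinite order by the argument of [7, Proposition 3]. Strong unique continuation holds for real Lipschitz leading coefficients and bounded lower order terms [10], and the skew part of $(a_{ij})$ only contributes a first order term with bounded coefficients.

**Theorem 2.3** *Let $\mu_1,\mu_2\in\Lambda$ and $h\in N_{\mu_1}\cap N_{\mu_2}$. Then*

$$(q_{\mu_1}-q_{\mu_2})\,z_h=0\quad\text{a.e. in }\Omega .$$

*In particular, all forms $Q_\mu$, $\mu\in\Lambda$, coincide on $N$, and hence on the critical cone.*

*Proof.* Set $w=q_{\mu_1}-q_{\mu_2}=\lambda_{\mu_1}-\lambda_{\mu_2}$ and $F=\operatorname{supp}\mu_1\cup\operatorname{supp}\mu_2$. Then $wh=0$ a.e., and $z_h=0$ on $F$.

Approximate $\mu_1$ and $\mu_2$ weakly-$*$ by nonnegative $L^2$-functions supported in shrinking neighbourhoods of $F$. The differences of the corresponding adjoint states converge to $w$ in $L^2(\Omega)$ and, by Caccioppoli's inequality, in $H^1_{loc}(\Omega\setminus F)$. Thus $w$ is a weak solution of $A^*w+d_y(\cdot,\bar y)w=0$ in $\Omega\setminus F$.

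Let $D$ be one of the countably many components of $\bar\Omega\setminus F$. Since $\Omega$ is convex, $D\cap\Omega$ is open and connected. By Proposition 2.2, either $w=0$ a.e. in $D$ or $w\ne0$ a.e. in $D$.

In the second case $h=0$ a.e. in $D$. For $\ell>0$, the function $(z_h-\ell)_+$ vanishes near $F$, so $\varphi=\mathbf 1_D(z_h-\ell)_+$ belongs to $H^1(\Omega)$. Testing the equation for $z_h$ with $\varphi$ yields

$$\int_\Omega\sum_{i,j}a_{ij}\partial_i\varphi\,\partial_j\varphi+d_y(x,\bar y)\varphi^2\,dx\le(h,\varphi)=0 .$$

Hence $\varphi=0$. Letting $\ell\to0$ and repeating the argument with $-h$, we find $z_h=0$ in $D$. Thus $wz_h=0$ a.e. on $F$ and on every component. ∎

**Assumption 2.4** *There is $\bar\mu\in\Lambda$ with $Q_{\bar\mu}(h)>0$ for all $h\in N\setminus\{0\}$.*

This is weaker than [13, Assumption 2.8], which requires coercivity on all of $L^2(\Omega)$. By Theorem 2.3, it implies

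$$Q_\mu(h)>0\qquad\forall\mu\in\Lambda,\quad\forall h\in N\setminus\{0\}. \tag{2.4}$$

**Lemma 2.5** *Under Assumption 2.4, $\bar u$ is a strict local solution of* (P).

*Proof.* Otherwise there are feasible $u_k\to\bar u$ with $\tau_k=\|u_k-\bar u\|>0$ and $f(u_k)\le f(\bar u)$. We may assume $(u_k-\bar u)/\tau_k\rightharpoonup h$, so that $(G(u_k)-\bar y)/\tau_k\to z_h$ uniformly. Apply (2.3) with $v=0$, noting that $G(u_k)\ge\bar y$ on $K$. Division by $\tau_k$ gives $h\in N_\mu$ for each $\mu\in\Lambda$. Division by $\tau_k^2$ gives $\nu(1-\|h\|^2)+Q_{\bar\mu}(h)\le0$. Since $\|h\|\le1$, this is impossible. ∎

## 3 Analysis of problem (P$_\varepsilon$)

### 3.1 Stationary points

A pair $(u,v)\in U_{ad}\times L^2(\Omega)$ with state $y=G(u+\beta v)$ is called *stationary* if there is $0\le\mu\in L^2(\Omega)$ such that $q=q(y,\mu)$, $\lambda=q-\nu u$, and $s=y+\alpha v-y_c$ satisfy, almost everywhere,

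$$\lambda\,(\tilde u-u)\le0\quad\forall\tilde u\in U_{ad},\qquad v=\beta q+\alpha\mu,\qquad s\ge0,\qquad\mu s=0. \tag{3.1}$$

This is the system of [13, Proposition 3.17]. Every local solution satisfies it: the operator $\alpha+\beta G'(u+\beta v)$ is coercive on $L^2(\Omega)$, so $(u,s)$ can be used as local coordinates, and only box constraints remain.

Let $\Sigma_r=\Sigma_r(\alpha,\beta)$ be the set of stationary points with

$$\|u-\bar u\|+\beta\|v\|\le r .$$

To each stationary point we assign

$$V=\|(y_c-y)_+\|_\infty,\qquad\eta=V+\beta^2 .$$

Fix $r_0>0$ so small that, for $\|\tilde u-\bar u\|\le r_0$, the derivative $G'(\tilde u)$ is uniformly bounded, (2.2) holds uniformly for $y=G(\tilde u)$, and $G(\tilde u)+G'(\tilde u)(\hat u-\tilde u)\ge y_c+\gamma/2$.

**Lemma 3.1** *Every $(u,v)\in\Sigma_{r_0}$ satisfies $\|\mu\|_1+\|v\|+\|q\|\le c$ and $q\ge-c$.*

*Proof.* As in [13, Lemma 4.1], we test with $z=G'(u+\beta v)(\hat u-u-\beta v)$. From $y+z\ge y_c+\gamma/2$, (2.1), and (3.1),

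$$\tfrac\gamma2\|\mu\|_1+\alpha(\mu,v)\le(\mu,z)=(q,\hat u-u-\beta v)-(y_d-y,z)\le c-\beta(q,v).$$

Hence $\frac\gamma2\|\mu\|_1+\|v\|^2\le c$. The bounds for $q$ follow from (2.2). ∎

**Lemma 3.2** *Every $(u,v)\in\Sigma_{r_0}$ satisfies $V^{n+2}\le c\,\alpha^2\|v\|^2$.*

*Proof.* We use Stampacchia's truncation method [17]. Assume $V>0$. By Lemma 3.1,

$$Ay=u+\beta^2q+\alpha\beta\mu-d(\cdot,y)\ge-c .$$

Let $e=y_c-y$. For $0<\ell<V$, put $\varphi=(e-\ell)_+$, $m(\ell)=|\{e>\ell\}|$, and $\Phi(\ell)=\|\varphi\|_1$. Since $e$ is uniformly bounded, $\Phi\le cm$. Testing with $\varphi$ and using that $y_c$ is Lipschitz, we get

$$\|\nabla\varphi\|^2\le c\,m^{1/2}\|\nabla\varphi\|+cm .$$

Thus $\|\varphi\|_{W^{1,1}(\Omega)}\le cm$. The embedding of $W^{1,1}(\Omega)$ in $L^{n/(n-1)}(\Omega)$ and Hölder's inequality give $\Phi\le c\,m^{(n+1)/n}$. As $\Phi'=-m$, this means $(\Phi^{1/(n+1)})'\le-1/c$ a.e. in $(0,V)$. Therefore

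$$V^{n+1}\le c\,\Phi(V/2)\le c\,\|e_+\|^2/V .$$

It remains to note that $e_+\le\alpha|v|$. ∎

We next compare two points with indices $1$ and $2$. We write $\delta u=u_2-u_1$, and likewise for the other variables, and set

$$\tau^2=\nu\|\delta u\|^2+\tfrac12\|\delta v\|^2,\qquad E=\|\delta y\|^2+(q_1,R(y_1,y_2))+(q_2,R(y_2,y_1)).$$

**Lemma 3.3** (a) *Any two points of $\Sigma_{r_0}(\alpha,\beta)$ satisfy*

$$\tau^2+E+(|\lambda_1|+|\lambda_2|,|\delta u|)+(\mu_1+\mu_2,|\delta y+\alpha\,\delta v|)\le0 . \tag{3.2}$$

(b) *If the first point is $(\bar u,0)$ with a multiplier $\mu_1\in\Lambda$ and the second lies in $\Sigma_{r_0}$, then*

$$\tau^2+E+(|\lambda_{\mu_1}|,|\delta u|)+\langle\mu_1,|\delta y|\rangle\le c\,\eta_2 . \tag{3.3}$$

*In both cases $|E|\le c\|\delta y\|_\infty^2\le c(\|\delta u\|+\beta\|\delta v\|)^2$. In* (b) *the constants may depend on $\mu_1$.*

*Proof.* We have

$$L_{y_1}\delta y=\delta u+\beta\delta v-R(y_1,y_2),\qquad L_{y_2}\delta y=\delta u+\beta\delta v+R(y_2,y_1).$$

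Test both adjoint equations with $\delta y$ and subtract. Since $\lambda_1\delta u\le0\le\lambda_2\delta u$, we obtain

$$\nu\|\delta u\|^2+(|\lambda_1|+|\lambda_2|,|\delta u|)+\beta(\delta q,\delta v)+E=\langle\delta\mu,\delta y\rangle .$$

In case (a), insert $\beta\,\delta q=\delta v-\alpha\,\delta\mu$ and use $\delta\mu\,\delta s=-(\mu_1+\mu_2)|\delta s|$. In case (b),

$$\begin{aligned}\beta(\delta q,\delta v)&=\|v_2\|^2-\alpha(\mu_2,v_2)-\beta(q_1,v_2),\\ \langle\delta\mu,\delta y\rangle&\le-\alpha(\mu_2,v_2)-\langle\mu_1,|\delta y|\rangle+2V_2\,\mu_1(\bar\Omega),\end{aligned}$$

and Young's inequality gives (3.3). The bound for $E$ follows from Lemma 3.1 and the choice of $r_0$. ∎

For small $\beta$, part (a) implies

$$\|\delta v\|+\|\delta y\|_\infty\le c\,\|\delta u\|\qquad\text{for any two points of }\Sigma_{r_0}. \tag{3.4}$$

### 3.2 Convergence analysis

We suppress the index of sequences.

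**Lemma 3.4** *Consider a sequence of parameters with $t\to0$.*

(a) *If $(u,v)\in\Sigma_{r_0}$ and $u\to\bar u$, then along a subsequence $\mu\to\mu^*\in\Lambda$ weakly-$*$ and $q\to q_{\mu^*}$ in $L^2(\Omega)$.*

(b) *Take pairs as in Lemma 3.3* (a)*, or as in Lemma 3.3* (b) *with fixed $\mu_1$. Suppose that $u_1,u_2\to\bar u$, $\tau>0$, and $\tau^2+E\le o(\tau^2)$. Then along a subsequence $\mu_i\to\mu_i^*\in\Lambda$ weakly-$*$, $\delta u/\tau\rightharpoonup h$, and $\delta y/\tau\to z_h$ uniformly, where*

$$h\ne0,\qquad Q_{(\mu_1^*+\mu_2^*)/2}(h)\le0 . \tag{3.5}$$

*Proof.* (a) By Lemma 3.1, $\beta v\to0$, so $y\to\bar y$ uniformly, and a subsequence of $\mu$ has a weak-$*$ limit $\mu^*\ge0$. Then $q\to q_{\mu^*}$, and the first relation in (3.1) passes to the limit. Moreover,

$$(\mu,y-y_c)=-\alpha(\mu,v)\le-\alpha\beta(\mu,q)\le c\,\alpha\beta .$$

Hence $\langle\mu^*,\bar y-y_c\rangle=0$ and $\mu^*\in\Lambda$.

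(b) Choose a weak limit $h$ of $\delta u/\tau$, so that $\nu\|h\|^2\le1$. Since $\beta\,\delta v/\tau\to0$, the continuity of $G'$ and the compactness of $G'(\bar u)$ give $\delta y/\tau\to z_h$ uniformly. Both remainders in $E$, divided by $\tau^2$, converge in $L^\infty(\Omega)$ to $\frac12d_{yy}(\cdot,\bar y)z_h^2$. Therefore

$$1-\nu\|h\|^2+Q_{(\mu_1^*+\mu_2^*)/2}(h)=\lim\,(1+E/\tau^2)\le0,$$

which implies (3.5). ∎

**Theorem 3.5** *Let Assumptions 1.1, 2.1, and 2.4 hold. There are $r\in(0,r_0]$ and $t_0>0$ such that, for $t\le t_0$, the set $\Sigma_r$ contains a local solution of* (P$_\varepsilon$)*, and every $(u,v)\in\Sigma_r$ satisfies*

$$\|u-\bar u\|^2+\|v\|^2+\|y-\bar y\|_\infty^2\le c\,\eta,\qquad\eta\le c\,t. \tag{3.6}$$

*Furthermore, for each $\tilde\mu\in\Lambda$,*

$$(|\lambda_{\tilde\mu}|,|u-\bar u|)+\langle\tilde\mu,|y-\bar y|\rangle\le c_{\tilde\mu}\,\eta . \tag{3.7}$$

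*Proof.* We compare $(u,v)$ with $(\bar u,0)$. If $\tau^2\le c\eta$ fails for every choice of $r$, $t_0$, and $c$, there is a sequence with $t\to0$, $u\to\bar u$, $\tau>0$, and $\eta=o(\tau^2)$. By (3.3) with $\mu_1=\bar\mu$, we have $\tau^2+E\le o(\tau^2)$. Since $E\to0$, also $\tau\to0$. Lemma 3.4 provides a direction $h$ with (3.5).

For arbitrary $\tilde\mu\in\Lambda$, (3.3) bounds the left-hand side of (3.7) by $c_{\tilde\mu}\tau^2$. Dividing by $\tau$ and using weak lower semicontinuity, we obtain $h\in N_{\tilde\mu}$. Thus $h\in N$, and (3.5) contradicts (2.4).

This proves the first estimate in (3.6), and (3.7) follows from it and (3.3). Lemma 3.2 now yields $\eta\le c(\alpha^2\eta)^{1/(n+2)}+\beta^2$. Young's inequality gives $\eta\le ct$.

For existence we localize as in [5] and [13]. By Lemma 2.5, we may decrease $r$ so that $\bar u$ is the only minimizer of (P) within distance $r$. Add the constraint $\|u-\bar u\|\le r/2$ to (P$_\varepsilon$). Since $(\bar u,0)$ is feasible, the direct method gives a minimizer with $f_\varepsilon(u,v)\le f(\bar u)$. In particular $v$ is bounded. As $t\to0$, every weak limit of $u$ is feasible for (P) with cost at most $f(\bar u)$, so it equals $\bar u$. The cost inequality also gives $\limsup\|u\|\le\|\bar u\|$, and hence $u\to\bar u$ strongly. For small $t$, the additional constraint is therefore inactive and $(u,v)\in\Sigma_r$. ∎

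## 4 The set of stationary points of (P$_\varepsilon$)

### 4.1 Diameter and local uniqueness

The estimate (3.7) is of order $\eta$, while (3.6) only bounds the error by $c\eta^{1/2}$. Together with Theorem 2.3, this leads to the main estimate.

**Theorem 4.1** *Let Assumptions 1.1, 2.1, and 2.4 hold, and let $r$ be as in Theorem 3.5. For sufficiently small $t$, any two points of $\Sigma_r$ satisfy*

$$\|u_1-u_2\|+\|v_1-v_2\|+\|y_1-y_2\|_\infty\le c\,(V_1+V_2+\beta^2)\le c'\left[\Big(\frac{\xi^2}{\psi}\Big)^{\frac1{n+1}}+\frac{\phi^2}{\psi}\right].$$

*Proof.* By (3.6), it suffices to show $\tau\le c(\eta_1+\eta_2)$. Otherwise there is a sequence of pairs with $t\to0$, $\tau>0$, and $\eta_1+\eta_2=o(\tau)$. By (3.6) and (3.2), Lemma 3.4 applies and gives $h$ with (3.5). For each $\tilde\mu\in\Lambda$, (3.7) and the triangle inequality yield

$$(|\lambda_{\tilde\mu}|,|\delta u|)+\langle\tilde\mu,|\delta y|\rangle\le c_{\tilde\mu}(\eta_1+\eta_2)=o(\tau).$$

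Hence $h\in N$, which contradicts (2.4). ∎

**Theorem 4.2** *Let Assumptions 1.1 and 2.1 hold. Suppose that $Q_\mu>0$ on $N_\mu\setminus\{0\}$ for every $\mu\in\Lambda$. Then, with $r$ as in Theorem 3.5, $\Sigma_r$ consists of exactly one point for all sufficiently small $t$.*

*Proof.* Assumption 2.4 holds, so $\Sigma_r$ is nonempty. Suppose that there are distinct points along a sequence with $t\to0$. Then $\tau\to0$ by (3.6), and Lemma 3.4 gives $h$ with (3.5). From (3.2),

$$(|\lambda_i|,|\delta u|)+(\mu_i,|\delta y|)\le c\tau^2+\|\alpha\mu_i\|\,\|\delta v\|=o(\tau),\qquad i=1,2,$$

because $\alpha\mu_i=v_i-\beta q_i\to0$ in $L^2(\Omega)$. Since $\lambda_i\to\lambda_{\mu_i^*}$ in $L^2(\Omega)$, we obtain

$$h\in N_{\mu_1^*}\cap N_{\mu_2^*}\subset N_{(\mu_1^*+\mu_2^*)/2}.$$

Now (3.5) contradicts the hypothesis. ∎

If the multiplier is unique, the hypothesis of Theorem 4.2 is just Assumption 2.4.

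**Remark 4.3** *Theorem 4.1 does not extend to general nonlinear programs. Minimize $x_2$ subject to $x_2\ge x_1^2$ and $2x_2\ge-2x_1^2$. The linearized Slater condition holds at the solution $0$, and the multiplier $(1,0)$ satisfies the strong second order condition. The penalty function*

$$x_2+\frac1{2t}\Big[(x_1^2-x_2)_+^2+(-2x_1^2-2x_2)_+^2\Big]$$

*has the two minimizers $(\pm\sqrt{3t}/4,\,-5t/16)$. They violate the constraints by $O(t)$, but their distance is of order $t^{1/2}$.*

### 4.2 Sharpness of the estimate

Let $B_\varrho$ denote the ball of radius $\varrho$ about the origin. We take

$$\Omega=B_2,\quad S=\partial B_1,\quad K=\{0\}\cup S,\quad y_c=-\operatorname{dist}(\cdot,K),\quad A=-\Delta,\quad\nu=1 .$$

Put $L=-\Delta+1$. Let $L^{-1}$ be its Neumann solution operator on $\Omega$ and $\mathcal G$ its Dirichlet solution operator on $B_1$. The average of a function or measure over all rotations is marked by $^\circ$.

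Fix a smooth radial function $I\in W$ with $I\ge1$, $I(0)=1$, and $LI=0$ in $B_{3/2}$. Let $w$ be the Dirichlet Green function of $L$ on $B_1$ with pole $0$, extended by zero. Let $\omega$ be $|w'(1)|$ times the surface measure on $S$, where $w'(1)$ is the radial derivative from inside. Green's formula gives

$$(w,Lz)=z(0)-\langle\omega,z\rangle,\qquad\langle\omega,z\rangle=z^\circ(1)/I(1)\qquad\forall z\in W. \tag{4.1}$$

A radial supersolution in $B_1$ that vanishes on $S$ is bounded by a multiple of its value at the origin. The example rests on the failure of such a bound for nonradial ones. The following lemma is proved in the appendix.

**Lemma 4.4** *For every $\Theta>0$ there are $Z\in C_c^\infty(\Omega)$ and a closed annulus $T\subset B_1\setminus\bar B_{1/2}$, centred at $0$, such that*

$$Z(0)=1,\quad Z=0\text{ on }S,\quad LZ=0\text{ in }\bar B_{1/2},\quad LZ>0\text{ in }\bar B_1\setminus\bar B_{1/2},\quad\|Z\|_{L^2(T)}>\Theta .$$

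We choose the remaining data in the following order.

1. Take a radial $0\le\chi\in C_c^\infty(B_{1/2})$, equal to a constant $m_0>0$ near $0$, and so large that $(w,\chi w-1)>0$. For $\theta\ge0$, put $Y_\theta=\mathcal G(\chi w-1+\theta w)$. Since $Y_\theta(0)=(w,\chi w-1)+\theta\|w\|^2$, there is $c_0$ with
$$|Y_\theta|\le c_0Y_\theta(0),\qquad I\le c_0\qquad\text{in }B_1,\ \text{ for all }\theta\ge0. \tag{4.2}$$

2. Take $Z$ and $T$ from Lemma 4.4 with $\Theta=3c_0|B_1|^{1/2}+1$. Then take $\kappa>0$ with $\kappa w\ge1$ on $T$.

3. Define
$$q_0=\chi w-1\ \text{ in }B_1,\qquad q_0=-1-\tfrac\kappa2|w'(1)|\,(|x|-1)(3-|x|)\ \text{ in }\Omega\setminus B_1 .$$
Let $y_d\in L^\infty(\Omega)$ be the pointwise value of $Lq_0$ off $K$. Put $u_b=-1$ and $\bar u=\min(q_0,-1)$, and take $u_a<\min\bar u$.

4. For $M>0$, take $0\le g\in C_c^\infty(\mathbb R)$ with $g(y)=y^2/2$ near $0$ and $|g'|\le1/(2M)$. Set
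$$d(x,y)=\bar u(x)+y+M\,\mathbf 1_T(x)\,g(y).$$

**Theorem 4.5** *Let $n\in\{2,3\}$, and let $M$ be sufficiently large.*

(a) *The control $\bar u$ is the unique global solution of* (P)*. Assumptions 1.1 and 2.1 hold, and some $\bar\mu\in\Lambda$ satisfies $Q_{\bar\mu}(h)\ge\|h\|^2$ for all $h\in L^2(\Omega)$.*

(b) *There are $c,t_1>0$ with the following property. For all $\alpha>0$ and $\beta\ge0$ with $t\le t_1$, and for every global solution $(u,v)$ of* (P$_\varepsilon$)*, the pairs $(u\circ P,v\circ P)$, $P\in SO(n)$, form a connected set of global solutions in $\Sigma_r$ with*

$$\max_{P\in SO(n)}\|u-u\circ P\|\ge c\,t .$$

*In particular, no global solution of* (P$_\varepsilon$) *is isolated.*

*Proof of* (a). Assumption 1.1 holds with $d_y\ge1/2$, and $\bar y=0$. Since $y_c\le0$, the strong maximum principle shows that $\hat u=u_b$ is a Slater point. For $0\le\theta\le\kappa$, set

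$$\mu_\theta=(m_0+\theta)\delta_0+(\kappa-\theta)\omega,\qquad q_\theta=q_0+\theta w .$$

Integration by parts and (4.1) give $q_{\mu_\theta}=q_\theta$. Thus $\lambda_{\mu_\theta}=(\chi+\theta)w$, which is nonnegative and vanishes where $\bar u<u_b$. Hence $\mu_\theta\in\Lambda$.

Since $q_\kappa\ge0$ on $T$, we have $Q_{\mu_\kappa}(h)\ge\|h\|^2$. For the same reason, (2.3) with $\mu_\kappa$ gives $f(u)\ge f(\bar u)+\frac12\|u-\bar u\|^2$ for every feasible $u$.

*Proof of* (b). We first note that every rotation invariant $\mu\in\Lambda$ is one of the $\mu_\theta$. Write $\mu-\mu_0=\theta\delta_0+\theta'\omega$. Then $q_\mu-q_0-\theta w=(\theta+\theta')L^{-1}\omega$. The left-hand side vanishes outside $\bar B_1$, where $u_a<\bar u<u_b$, so $\theta'=-\theta$. The conditions $\lambda_\mu\ge0$ in $B_1$ and $\mu\ge0$ give $0\le\theta\le\kappa$.

By (a) and the last paragraph of the proof of Theorem 3.5, used without localization, global solutions of (P$_\varepsilon$) exist and lie in $\Sigma_r$ for small $t$. The problem is rotation invariant. By (3.4), it therefore suffices to prove $\|y-y^\circ\|\ge ct$ for their states. Suppose instead that there is a sequence of global solutions with

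$$t\to0,\qquad\|y-y^\circ\|=o(t). \tag{4.3}$$

By Lemma 3.4 (a), we may assume $\mu\to\mu^*\in\Lambda$. Then $(\mu^*)^\circ=\mu_\theta$ for some $\theta\in[0,\kappa]$.

Below, $C,C_1,C_2$ denote positive constants that are **independent of $M$**, of $g$, and of the sequence. The symbols $O$ and $o$ may depend on these. All inequalities are asserted for sufficiently late members of the sequence. With $h=u-\bar u$, the state equation reads

$$Ly=h+\beta v-M\mathbf 1_Tg(y).$$

By (3.6), $\|h\|+\|v\|+\|y\|_{H^2(\Omega)}=O(t^{1/2})$. Also $\alpha\le t^{3/2}$ and $\beta\le t^{1/2}$.

*Step 1: the virtual source.* We have $\|\alpha\mu\|_1=o(t^{1/2})$ and $\|\alpha\mu\|=\|v-\beta q\|=O(t^{1/2})$. Interpolation gives $\|\alpha\mu\|_{7/4}=o(t^{1/2})$, and hence $\beta v=\beta^2q_{\mu^*}+o(t)$ in $L^{7/4}(\Omega)$. Since $7/4>n/2$, the following expansions hold uniformly:

$$y_v:=L^{-1}(\beta v)=\beta^2L^{-1}q_{\mu^*}+o(t),\qquad\mathcal G(\beta v^\circ)=\beta^2Y_\theta+o(t). \tag{4.4}$$

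*Step 2: the state on $S$.* As a radial $H^2$-function, $y^\circ$ is Lipschitz on $\{|x|\ge1/2\}$ with constant $O(t^{1/2})$. Averaging $y^\circ\ge y_c-\alpha v^\circ$ over the shell $1<|x|<1+t^{3/2}$ gives

$$\sigma:=\langle\omega,y\rangle\ge-O(t^{3/2})-O(\alpha\|v\|t^{-3/4})\ge-o(t). \tag{4.5}$$

*Step 3: the state at the origin.* By (3.1) and Lemma 3.1,

$$\alpha^2\mu=(y_c-y-\alpha\beta q)_+\le(-|x|-y+o(t))_+\qquad\text{in }B_{1/2}.$$

The restriction of $\mu$ to $B_{1/2}$ is thus supported in a ball of radius $O(t^{1/2})$. Its mass is at least $m_0/2$, because $\mu^*(\{0\})=m_0+\theta$.

The adjoint equation shows that $Lq-\mu$ is bounded in $L^2(\Omega)$, so $q\ge L^{-1}\mu-O(1)$. The kernel of $L^{-1}$ is nonnegative and tends to infinity as both arguments tend to $0$. Hence $q>-1$ in a ball $B_\varrho\subset B_{1/2}$ that is fixed along the sequence. By (3.1),

$$h=0\quad\text{in }B_\varrho . \tag{4.6}$$

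Consequently $L(y-y_v)=0$ in $B_\varrho$, and $|\nabla(y-y_v)|=O(t^{1/2})$ in $B_{\varrho/2}$. By (4.4) and the continuity of $L^{-1}q_{\mu^*}$, we have $y_v(x)-y_v(0)=o(t)$ for $|x|=O(t^{1/2})$. It follows that

$$\alpha^2\mu\le(-y(0)-|x|/2+o(t))_+\qquad\text{in }B_{1/2}.$$

Integration over $B_{1/2}$ yields

$$-y(0)\ge\alpha^{2/(n+1)}/C-o(t). \tag{4.7}$$

*Step 4: the radial part of the state.* Put

$$\sigma'=\sigma-\langle\omega,y_v\rangle,\qquad H=y_v^\circ+\sigma'I,\qquad\zeta=H-y^\circ,\qquad\tau=\zeta(0).$$

The function $\zeta\in W$ is radial, vanishes on $S$, and solves

$$L\zeta=\sigma'LI+(M\mathbf 1_Tg(y)-h)^\circ . \tag{4.8}$$

In $B_1$ we have $h\le0$, so $L\zeta\ge0$ there. By (4.6), $\zeta=\tau I$ in $B_\varrho$. In the radial variable $\rho\in(0,1)$,

$$\big(\rho^{n-1}I^2(\zeta/I)'\big)'=-\rho^{n-1}I\,L\zeta\le0 .$$

Hence $\zeta/I$ is nonincreasing, and $0\le\zeta\le c_0\tau$ in $B_1$.

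By (4.4), $H=\sigma I+\mathcal G(\beta v^\circ)=\sigma I+\beta^2Y_\theta+o(t)$ in $B_1$. Evaluating at the origin and using (4.5) and (4.7), we find

$$|\sigma|+\beta^2Y_\theta(0)+\alpha^{2/(n+1)}/C\le\tau+o(t).$$

In particular $t\le C\tau$. Also $\tau=H(0)-y(0)\to0$. Together with (4.2)–(4.4), this gives

$$\begin{gathered}|H|\le c_0\tau+o(\tau)\ \text{ in }B_1,\qquad|\sigma'|+\|H\|_\infty\le C\tau,\\ \|y\|_{L^2(T)}\le2c_0|B_1|^{1/2}\tau+o(\tau).\end{gathered}\tag{4.9}$$

Since $\|y\|_\infty\to0$, we have $M\|g(y)\|_{L^2(T)}=o(\tau)$. By (4.8), $\|\zeta\|_{H^2(\Omega)}\le C(\tau+\|h\|)$. As $\zeta$ is radial and equals $\tau I$ in $B_\varrho$,

$$|\nabla\zeta|\le C(\tau+\|h\|)\qquad\text{in }B_\varrho\cup\{|x|\ge1/2\}. \tag{4.10}$$

*Step 5: a nonradial competitor.* Choose $C_1$ with $\|H-\tau Z\|_\infty\le(C_1-1)\tau$. The function $\zeta-\tau Z$ vanishes on $K$. By (4.10),

$$|\zeta-\tau Z|\le\ell:=C\tau(\tau+\|h\|)\qquad\text{in the layer }\{\operatorname{dist}(\cdot,K)\le C_1\tau\},$$

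and $\ell=o(\tau)$. Define

$$\tilde y=H-\tau Z+\ell I,\qquad\tilde h=(\sigma'+\ell)LI-\tau LZ+M\mathbf 1_Tg(\tilde y).$$

Then $\tilde y=G(\bar u+\tilde h+\beta v^\circ)$ and $\|\tilde y\|_\infty+\|\tilde h\|_\infty\le C\tau$.

The control $\bar u+\tilde h$ is admissible. Indeed, $\tilde h=0$ in $B_{1/2}$. In a fixed neighbourhood of $\bar B_1$ we have $LI=0$ and $LZ\ge0$, while $\min_TLZ>0$ and $Mg(\tilde y)=O(\tau^2)$. Thus $\tilde h\le0$ in that neighbourhood. Outside it, $\bar u$ has positive distance from $u_b$. The lower bound holds because $\min\bar u>u_a$.

The mixed constraint holds as well. In the layer, $\tilde y\ge y^\circ\ge y_c-\alpha v^\circ$. Outside the layer, $\alpha v^\circ\ge\alpha\beta q^\circ\ge-o(t)$ gives $\tilde y+\alpha v^\circ\ge-C_1\tau\ge y_c$.

*Step 6: comparison of costs.* Apply (2.3) with the multiplier $\mu_0$ to $(u,v)$ and to $(\bar u+\tilde h,v^\circ)$. We have $q_0=-1$ on $T$ and

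$$\lambda_{\mu_0}\tilde h=0,\qquad\langle\mu_0,\tilde y-y\rangle=\ell\langle\mu_0,I\rangle,\qquad\|v^\circ\|\le\|v\|,\qquad(q_0,v^\circ)=(q_0,v).$$

Both states are uniformly small, so $g$ is quadratic on their ranges. Global optimality of $(u,v)$ therefore yields

$$\tfrac M2\big(\|\tilde y\|_{L^2(T)}^2-\|y\|_{L^2(T)}^2\big)\le C\tau^2+C\tau\|h\|-\tfrac12\|h\|^2\le C_2\tau^2 .$$

On the other hand, (4.9) and $\|Z\|_{L^2(T)}>3c_0|B_1|^{1/2}+1$ give $\|\tilde y\|_{L^2(T)}\ge\|y\|_{L^2(T)}+\tau$. Hence $M\le2C_2$. Since $C_2$ does not depend on $M$, (4.3) is impossible for $M>2C_2$. ∎

Thus the conclusions of [13, Theorems 4.5 and 4.6] can fail when the dual variables are not unique, and neither exponent in Theorem 4.1 can be improved under Assumption 1.1. The example uses a state bound with kinks. For smoother bounds the first inequality of Theorem 4.1 remains valid, but we do not claim that the second is sharp.

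## Appendix

*Proof of Lemma 4.4.* Fix $x_0\in S$ and $\chi_1\in C_c^\infty(x_0+B_{1/4})$ with $\chi_1=1$ near $x_0$. On $B_1$ define

$$\varphi(x)=\chi_1(x)\,(1-|x|)\,\log\log\frac1{|x-x_0|}.$$

With $\rho=|x-x_0|\ge1-|x|$, the second derivatives of $\varphi$ are $O\big(1/(\rho|\log\rho|)\big)$ as $\rho\to0$. Hence $\varphi\in H^2(B_1)\cap H_0^1(B_1)$.

Near $S$ we have $w\le c(1-|x|)$. So for every $j\ge1$, the set $\{\varphi>jw\}$ is a nonempty open subset of $B_1\setminus\bar B_{1/2}$. Choose a smooth $F_j\ge0$ with compact support in this set and $(w,F_j)=1/2$. Then

$$\int_{B_1}\mathcal GF_j\,L\varphi\,dx=\int_{B_1}F_j\,\varphi\,dx\ge j/2 .$$

Since $L\varphi$ vanishes in $B_{1/2}$, it follows that $\|\mathcal GF_j\|_{L^2(B_1\setminus B_{1/2})}\to\infty$.

Let $F_0\in C^\infty(\bar B_1)$ vanish on $\bar B_{1/2}$, be positive elsewhere, and satisfy $(w,F_0)=1/2$. The function $Z=\mathcal G(F_j+F_0)$ is smooth on $\bar B_1$, with $Z(0)=1$ and $Z\ge\mathcal GF_j\ge0$. For large $j$, its norm in $L^2(B_1\setminus\bar B_{1/2})$ exceeds $\Theta$. By monotone convergence, the same holds on some closed annulus $T\subset B_1\setminus\bar B_{1/2}$. Any extension of $Z$ to a function in $C_c^\infty(\Omega)$ has the required properties. ∎
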